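# Dynamic Batching with Deadlines and Overtaking: The Competitive Ratio up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service provider can lower its processing cost by grouping arrivals into batches, at the price of making them wait. Bhimaraju, Etesami and Varshney showed that this trade-off admits a 3-competitive online algorithm for every monotone subadditive processing cost, provided that all schedules process samples in order of arrival. They asked what happens when samples have individual deadlines and must be prioritized. In this work, we remove the ordering requirement and determine the worst-case competitive ratio up to an absolute constant. Suppose that there are $k$ types of samples, that deadlines are revealed on arrival, and that the processing cost has curvature parameter at least $\Gamma=2^{-\gamma}\in[\frac12,1]$. The optimal ratio, in the worst case over such costs, is $\Theta(k^{\gamma/(1+\gamma)})$. The upper bound is achieved by a deterministic algorithm, not necessarily polynomial-time, that builds its batches from approximately stable committees. The lower bound also holds for randomized algorithms. Without deadlines, we prove a lower bound of $\Omega(k^{\gamma/2})$. Over all monotone subadditive costs, the optimal ratio is therefore $\Theta(\sqrt k)$, with or without deadlines.

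## 1. Introduction

When requests arrive over time and are cheaper to process together, a provider has to weigh the saving from a larger batch against the waiting needed to collect it. Bhimaraju et al. (2023) formulate this problem with a processing cost that depends on the multiset of samples in a batch. They require samples to be processed in order of arrival, so the main decision is *when* to process. Once requests may overtake one another, the provider must also decide *which* requests to process, and how many of each kind. The following examples illustrate this decision.

#### Dispatching shared vehicles

The cost of transporting a group of passengers depends on their destinations and on how many are going to each. Some have a flight to catch, while others can wait. When a vehicle must leave, the operator has to choose whom else to take without knowing whether a cheaper opportunity will follow.

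#### Consolidating shipments

A warehouse ships several products, some of which can share a load. Holding an urgent order behind an earlier, expensive order may be very wasteful.

For instance, let a batch cost $1/N$ if it contains type 1, plus $1$ if it contains type 2. In each of $N$ rounds, spaced $N^{-2}$ apart, one sample of type 2 is followed at once by $N^2$ samples of type 1. Every in-order schedule pays at least $1$ per round in waiting or processing. Processing type 1 immediately and type 2 at the end costs at most $3$ in total. Thus a guarantee against the best in-order schedule gives no guarantee against the best schedule, even with two types.

### 1.1. Other related work

Bhimaraju et al. (2023) generalize the TCP acknowledgement problem of Dooly et al. (2001). For in-order schedules, they prove an upper bound of $1+1/\Gamma$ and a deterministic lower bound of $1/\Gamma$, where $\Gamma$ measures the curvature of the processing cost. Their concluding section proposes the deadline problem studied here. We keep their objective and their assumptions on the cost.

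Without an ordering requirement, the ratio $O(\log n)$ is known for $n$ requests (Carrasco et al., 2018), but it grows with the length of the input. Bounds in terms of the number $k$ of types have mainly been studied when the cost depends only on *which* types are present in a batch. For that case, Azar and Touitou (2020) give an $O(\log k)$ upper bound, and Touitou (2021) gives a nearly logarithmic lower bound. If deadlines or future waiting costs are hidden from the algorithm, the bounds are $\Omega(\sqrt k)$ (Le et al., 2023) and $O(\sqrt{k\log k})$ (Touitou, 2023; Ezra et al., 2024). We show that when the cost depends on *quantities*, the ratio is polynomial in $k$ even though deadlines and waiting costs are known.

For a single type with deadlines and no waiting cost, Calinescu et al. (2024) give an 8-competitive algorithm. Our rule for meeting deadlines adapts their idea of escalating batch sizes along nested time intervals. Lu et al. (2026) obtain constant ratios for subadditive costs under a different objective, in which each batch pays only its longest wait.

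We also use an idea from social choice. Cheng et al. (2019) and Jiang et al. (2020) construct lotteries and committees to which no cheap alternative is preferred by many voters. In our setting the voters are the types, and each prefers batches that carry more of its samples.

### 1.2. Contributions

Write $\Gamma=2^{-\gamma}$. Handling each type separately gives a ratio of $O(k^\gamma)$, which is $O(k)$ for general costs. The lower bounds cited above for known deadlines are at most logarithmic. Our results, for monotone subadditive costs and unrestricted processing order, are as follows.

- We give a deterministic $O(k^{\gamma/(1+\gamma)})$-competitive algorithm for waiting time plus processing cost, with arbitrary deadlines revealed on arrival (Theorem 1). The ratio does not depend on the number of samples. We do not bound the running time.
- For every $k$ and $\Gamma$, we prove a matching lower bound against randomized algorithms (Theorem 2). This settles the online deadline problem of Bhimaraju et al. (2023) up to an absolute constant.
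- Without deadlines, we prove a lower bound of $\Omega(k^{\gamma/2})$ (Theorem 3). Hence removing the ordering assumption from their model, with no other change, raises the worst-case ratio from a constant to $\Theta(\sqrt k)$.

### 1.3. Organization

Sec. 2 gives the model, and Sec. 3 constructs stable batches. Sec. 4 describes and analyzes the algorithm. Sec. 5 proves the lower bounds, and Sec. 6 lists open questions.

## 2. Model

There are $k$ *types*, corresponding to the feature vectors of Bhimaraju et al. (2023). An instance consists of finitely many samples. Sample $i$ has a type, an arrival time $a_i\ge0$, and a deadline $D_i\in[a_i,\infty]$. A schedule processes it at a finite time $d_i\in[a_i,D_i]$. There is no constraint on the order of processing. An instance is *without deadlines* if every $D_i=\infty$.

A batch is described by a vector $x\in\mathbb N^k$ that counts its samples of each type, where $0\in\mathbb N$. It costs $f(x)\ge 0$.

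**Assumption 1.** The function $f$ satisfies (i) $f(0)=0$; (ii) $f(x)\le f(y)$ if $x\le y$; and (iii) $f(x+y)\le f(x)+f(y)$.

The cost of a schedule is $J=W+F$, where $W=\sum_i(d_i-a_i)$ and $F$ is the total cost of its batches. Using per-sample averages instead would not change any ratio. We allow several batches at one instant, since merging them cannot increase the cost.

For $\Gamma\in[\frac12,1]$, let $\mathcal C(k,\Gamma)$ be the class of functions satisfying Assumption 1 and
$$f(x+y)\ge\Gamma\,\big(f(x)+f(y)\big)\qquad\text{for all }x,y.$$
By monotonicity, $\mathcal C(k,\frac12)$ contains every function satisfying Assumption 1. Throughout, we write
$$\gamma=\log_2\frac1\Gamma,\qquad \theta=1-\gamma,\qquad m=k^{1/(1+\gamma)},\qquad \rho=m^\gamma=\frac km,\qquad \lambda=m^\theta=\frac m\rho .$$

An online algorithm knows $f$ and learns the type and deadline of a sample when it arrives. We denote an optimal offline schedule by opt.

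**Definition 1.** An online algorithm alg is *$c$-competitive* if $\mathbb E[J^{\rm alg}]\le c\,J^{\rm opt}$ on every instance. The expectation is over the algorithm's random choices, if any.

Let $\mathbf 1_j$ be the $j$th unit vector. A type with $f(\mathbf 1_j)=0$ can be processed on arrival for free, so we assume $f(\mathbf 1_j)>0$. Define the regularized cost of type $j$ by $G_j(0)=0$ and
$$G_j(n)=n\min_{1\le r\le n}\frac{f(r\mathbf 1_j)}r .$$
Call type $j$ *heavy* in a batch $z$ if $G_j(z_j)>2f(z)/\lambda$.

**Lemma 1.** *Let $f\in\mathcal C(k,\Gamma)$.*

*(i) $G_j$ is nondecreasing and subadditive, $G_j(n)/n$ is nonincreasing, and $G_j(n)\le f(n\mathbf 1_j)\le2G_j(n)$.*

*(ii) For every batch $z$ and nonempty set $U$ of types, $\sum_{j\in U}G_j(z_j)\le2|U|^\gamma f(z)$.*

*(iii) Every batch has at most $m$ heavy types.*

*Proof.* (i) The ratio $G_j(n)/n$ is nonincreasing by definition, which implies subadditivity. Taking $r=n$ gives $G_j(n)\le f(n\mathbf 1_j)$. The other inequality follows from $f(n\mathbf 1_j)\le\lceil n/r\rceil f(r\mathbf 1_j)$. Finally, for $n\ge1$,
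$$G_j(n+1)=\min\Big\{\tfrac{n+1}nG_j(n),\,f\big((n+1)\mathbf 1_j\big)\Big\}\ge G_j(n).$$

(ii) Pad the vectors $z_j\mathbf 1_j$, $j\in U$, with zero vectors until there are $2^d<2|U|$ of them. Merging in pairs $d$ times gives $f(z)\ge\Gamma^d\sum_{j\in U}f(z_j\mathbf 1_j)$, and $\Gamma^{-d}\le2|U|^\gamma$.

(iii) If $h\ge1$ types are heavy, (ii) gives $2hf(z)/\lambda<2h^\gamma f(z)$. Thus $h^\theta<m^\theta$, so $h<m$. ∎

## 3. Stable Batches

An online algorithm does not know which combination of types the optimum has processed. The next lemma gives one batch that keeps up with *every* cheap batch on all but a few types. It is a form of the stable-committee theorem of Jiang et al. (2020). For completeness, we give their rounding argument in our notation, starting from the stable lotteries of Cheng et al. (2019).

**Lemma 2.** *Let $f$ satisfy Assumption 1, and let $u\in\mathbb N^k$ and $B,h>0$. There is a batch $x\le u$ with $f(x)\le24kB/h$ such that, for every $z$ with $f(z)\le B$,*
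$$\big|\{j:x_j<\min(z_j,u_j)\}\big|\le h.$$

*Proof.* By monotonicity, it suffices to consider $z$ in the finite set $\mathcal Z=\{z\le u:f(z)\le B\}$.

Fix a set $V$ of types and an integer $r\ge0$. Consider the game in which the maximizer chooses $z\in\mathcal Z$, the minimizer chooses the coordinatewise maximum $X$ of $r$ members of $\mathcal Z$, and the payoff is $|\{j\in V:z_j>X_j\}|$. For $r=0$, take $X=0$.

Against any mixed strategy of the maximizer, the minimizer can use $r$ independent draws from that same strategy. By symmetry, $z_j$ exceeds all of them with probability at most $1/(r+1)$. The minimax theorem therefore gives a random $X$ with
$$\sum_{j\in V}\Pr(z_j>X_j)\le\frac{|V|}{r+1}\qquad\text{for all }z\in\mathcal Z.$$

Let $\mu_j$ be a median of $X_j$. Some outcome $x'$ of $X$ satisfies $x'_j\ge\mu_j$ on a set $V'\subseteq V$ with $|V'|\ge|V|/2$. If $j\in V'$ and $z_j>x'_j$, then $\Pr(z_j>X_j)\ge\frac12$. So each $z\in\mathcal Z$ exceeds $x'$ on at most $2|V|/(r+1)$ types of $V'$.

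Start with all types. In step $t=0,1,\dots$, apply this construction with $r_t=\lfloor(3/4)^t\,6k/h\rfloor$ and remove $V'$. Stop when no type remains, and let $x$ be the coordinatewise maximum of the vectors obtained. Then $x\le u$ and $f(x)\le B\sum_tr_t\le24kB/h$. Each $z\in\mathcal Z$ exceeds $x$ on at most
$$\sum_{t\ge0}\frac{2k\,2^{-t}}{r_t+1}\le\frac h3\sum_{t\ge0}\Big(\frac23\Big)^t=h$$
types. ∎

When $u$ is the vector of waiting samples, we denote such a batch by $\mathrm{Stable}(B,h)$. It can be found by finite search.

## 4. A Competitive Online Algorithm

Let $u_j$ be the number of waiting samples of type $j$. Let $w_j$ be the waiting time accrued by type $j$ since its queue was last empty, including that of samples already processed.

Our algorithm, WaitAndShare (WAS), lets each type look after its own waiting time and deadlines. The resulting expenses are recorded as *charges*, and accumulated charges pay for stable batches shared by all types.

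A charge has a type $j$, an *amount*, and an integer *load* $q\ge1$. The load estimates how many samples of type $j$ the algorithm has fallen behind opt. The *scale* of the charge is the unique $C\in\{8^\ell:\ell\in\mathbb Z\}$ such that
$$\frac{8C}\lambda\le G_j(q)<\frac{64C}\lambda.\tag{1}$$
Each scale has a meter, initially zero. The amount of every charge is added to the meter of its scale.

---

**Algorithm 1: WaitAndShare (WAS)**

Within each type, every batch takes the samples with the earliest deadlines. While $u_j>0$, type $j$ issues charge continuously at rate $u_j$, with load $\lceil u_j/2\rceil$. For bookkeeping, there is an empty batch at time $-1$.

At each time $t$, after receiving any arrivals, repeatedly apply the first applicable rule.

1. **Sharing rule.** If the meter of scale $C$ is at least $\rho C$, it *fires* and is reset to zero. If this is its $r$th firing, process $\mathrm{Stable}(2\cdot8^iC,\,4^im)$ for each $i\ge0$ such that $4^i$ divides $r$. Call this a *$(C,i)$-batch*.

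2. **Waiting rule.** If $u_j>0$ and $w_j\ge G_j(u_j)$, process all waiting samples of type $j$.

3. **Deadline rule.** Suppose a waiting sample of type $j$ has deadline $t$.
   - Let $\beta$ be the latest batch, of any kind, that left no waiting type-$j$ sample with deadline at most $t$.
   - Let $q$ be one plus the number of type-$j$ samples processed by the deadline rule after $\beta$.
   - Issue a charge of type $j$, load $q$ and amount $G_j(q)$.
   - Process $\min(b,u_j)$ samples of type $j$, where $b$ is the least integer with $G_j(b)\ge2G_j(q)$, or $b=\infty$ if there is none.

---

The waiting rule is the balancing rule of Bhimaraju et al. (2023), applied to one type. In the sharing rule, batches with larger $i$ respond to more expensive batches of opt. They are used less often and may miss more types, and this makes both their cost and their errors geometrically summable.

**Theorem 1.** *There is an absolute constant $K$ such that, for every $k\ge1$, $\Gamma\in[\frac12,1]$ and $f\in\mathcal C(k,\Gamma)$, WAS meets all deadlines and satisfies*
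$$J^{\rm WAS}\le K\left(W^{\rm opt}+k^{\gamma/(1+\gamma)}F^{\rm opt}\right)$$
*on every instance.*

Running the algorithm with $\Gamma=\frac12$ requires no knowledge of the curvature.

**Corollary 1.** *For every $f$ satisfying Assumption 1, WAS with $\Gamma=\frac12$ is $O(\sqrt k)$-competitive, with or without deadlines.*

The theorem rests on the following bound.

**Lemma 3.** *The total amount $A$ of all charges satisfies $A\le2W^{\rm opt}+3000\rho F^{\rm opt}$.*

We first derive the theorem and then prove the lemma in Sec. 4.1. The constants have not been optimized.

*Proof of Theorem 1.* Rules 2 and 3 each remove at least one sample, and Rule 2 bounds the waiting accrued before a queue empties. So $A$ is finite. The scales in use are bounded below, so there are finitely many firings. Every sample is eventually processed, and Rule 3 ensures that deadlines are met.

The total waiting time equals the amount of the continuous charges. A batch of Rule 2 costs at most $2G_j(u_j)\le2w_j$ and resets $w_j$.

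In Rule 3, if $b$ is finite, then $G_j(b)\le G_j(b-1)+G_j(1)\le3G_j(q)$. If $b$ is infinite, then $G_j(u_j)<2G_j(q)$. In both cases the batch costs at most six times its charge.

By Lemma 2, a $(C,i)$-batch costs at most $48\cdot2^i\rho C$. If meter $C$ fires $N$ times, it has received at least $N\rho C$, and its batches cost at most
$$\sum_{i\ge0}\frac N{4^i}\cdot48\cdot2^i\rho C=96N\rho C.$$
Thus $J^{\rm WAS}\le102A$, and Lemma 3 completes the proof. ∎

### 4.1. Proof of Lemma 3

We call the batches of opt *parcels*, to distinguish them from those of WAS. Order all events by time. At a single instant, put arrivals first, then parcels, then the actions of WAS in the order taken.

Cut time at all events. The continuous charge of one type between two consecutive cuts is regarded as a single *waiting charge*. Its load and scale are constant. The charges of Rule 3 are *deadline charges*, each placed immediately before its batch.

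A waiting charge of type $j$ is *excused* if opt has more than $u_j/2$ waiting samples of that type during it. Excused charges have total amount at most $2W^{\rm opt}$. Deadline charges are never excused.

An *epoch* of type $j$ runs from an arrival that makes its queue nonempty to the batch that next empties it. Each charge has a *window*, which is an interval of events ending just before the charge. For a waiting charge, the window starts with the current epoch. For a deadline charge, it starts just after the batch $\beta$.

**Claim 1.** *Fix a type $j$.*

*(i) Every batch of WAS in the window of a type-$j$ charge leaves queue $j$ nonempty. Suppose the charge is unexcused and has load $q$, and the stable batches in its window contain $s$ samples of type $j$. Then the parcels in its window contain at least $q+s$ samples of type $j$.*

*(ii) The type-$j$ charges of scale $C$ whose windows contain a given parcel have total amount at most $256C/\lambda$.*

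*(iii) Let $P$ be a set of parcels and $E$ a set of type-$j$ charges. Suppose that for each $e\in E$, with load $q_e$, the parcels of $P$ in its window contain at least $q_e/2$ samples of type $j$. Then $E$ has total amount at most $24\sum_{z\in P}G_j(z_j)$.*

*Proof.* Write $G=G_j$. We treat the two kinds of charges separately and add the bounds.

*Waiting charges.* The queue is nonempty throughout the window, and at least $u_j+s$ samples of type $j$ arrive in it. If the charge is unexcused, opt has processed all but at most $\lfloor u_j/2\rfloor$ of them. This proves (i).

Take any set of waiting charges in one epoch, and let $q$ be the load of the latest. Its total amount is at most $w_j$ at the end of that charge. By Rule 2, this is at most $G(u_j)\le2G(q)$.

The windows containing a given parcel belong to one epoch, so (1) gives a contribution of at most $128C/\lambda$ to (ii). In (iii), subadditivity bounds $2G(q)$ by four times the sum of $G(z_j)$ over the parcels of $P$ in the epoch. Epochs are disjoint, so the contribution is at most $4\sum_{z\in P}G(z_j)$.

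*Deadline charges.* Consider a charge at time $t$. By the choice of $\beta$, every batch in its window leaves behind a type-$j$ sample with deadline at most $t$. Since earliest deadlines are taken first, all type-$j$ samples in these batches have deadlines at most $t$. Together with the sample causing the charge, they number at least $q+s$. None of them was waiting just after $\beta$, so all arrived later, and opt must process them within the window. This proves (i).

For type-$j$ deadline charges, write $e'\prec e$ if the batch of $e'$ lies in the window of $e$. In that case the batch $\beta$ of $e$ was also a candidate for $e'$, so the window of $e'$ is contained in that of $e$. If $e'$ is earlier than $e$ and $e'\not\prec e$, their windows are disjoint.

When $e'\prec e$, the batch of $e'$ does not empty the queue, so it contains exactly $b_{e'}$ samples. Hence $q_e=1+\sum_{e'\prec e}b_{e'}$. Also $b_{e'}\ge2q_{e'}$, because $G(n)/n$ is nonincreasing. Consequently,
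$$G(q_e)\ge2G(q_{e'})\ \text{ for }e'\prec e,\qquad\sum_{e'\prec e}q_{e'}\le\frac{q_e}2.\tag{2}$$
The charges whose windows contain a given parcel form a chain under $\prec$. By (1) and (2), those of scale $C$ have total amount at most $128C/\lambda$. This proves (ii).

For (iii), put $\kappa_e=G(q_e)/q_e$ and group the deadline charges of $E$ by $\lfloor\log_2\kappa_e\rfloor$. Call a charge *principal* if it is $\prec$-maximal in its group. By (2), the charges below a principal charge $e$ in its group have total amount at most $2\kappa_e\cdot q_e/2=G(q_e)$. The deadline charges of $E$ therefore have total amount at most
$$2\sum_{e\text{ principal}}q_e\kappa_e\;\le\;4\sum_{z\in P}\ \sum_{\substack{e\text{ principal}\\ z\text{ in the window of }e}}\min(z_j,q_e)\,\kappa_e .$$

Fix $z$ with $z_j\ge1$. The charges in the inner sum form a chain, so they belong to distinct groups. Those with $q_e\le z_j$ contribute at most $2G(z_j)$, by (2). The others have $\kappa_e\le G(z_j)/z_j$. Their groups are distinct, so they contribute at most $(1+1+\frac12+\frac14+\cdots)G(z_j)=3G(z_j)$. The total is at most $20\sum_{z\in P}G(z_j)$, which proves (iii). ∎

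We next assign parcels to stable batches, in event order. This assignment is used only in the analysis. A parcel is *open* from its occurrence until it is assigned to a $(C,0)$-batch for some $C$.

- A $(C,0)$-batch receives all open parcels of cost at most $C$, if their total cost is at most $2C$. Otherwise it receives a subset of them with total cost in $(C,2C]$ and is called *saturated*.
- For $i\ge1$, every parcel with cost in $(8^{i-1}C,8^iC]$ joins *list $(C,i)$* when it occurs. A $(C,i)$-batch receives the oldest parcel on this list, if any, and removes it from this list. This does not affect other lists or whether the parcel is open.

Let $Z$ be the sum of the parcels assigned to a $(C,i)$-batch $x$, and let $u$ be the queue vector just before $x$. The batch *misses* type $j$ if $x_j<\min(Z_j,u_j)$. Since $f(Z)\le2\cdot8^iC$, it misses at most $4^im$ types.

The $(C,0)$-batches divide the event order into *rounds* of scale $C$, including an initial and a final round. Rule 1 has priority, and a deadline charge of scale $C$ has amount less than $64C/\lambda\le64\rho C$. So the scale-$C$ charges in one round have total amount at most $65\rho C$.

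For each parcel $z$ and each $i\ge1$, there is exactly one scale $C_i$ such that $z$ joins list $(C_i,i)$. Since $f(z)>8^{i-1}C_i$,
$$\sum_{i\ge1}4^iC_i\le8f(z).\tag{3}$$

Place each unexcused charge, of type $j$ and scale $C$, in the first of the following cases that applies.

**Case 1: some list $(C,i)$ is nonempty when the charge occurs.** Every $4^i$ consecutive firings include a $(C,i)$-batch. So while a given parcel heads list $(C,i)$, the scale-$C$ charges have total amount at most $65\cdot4^i\rho C$. By (3), this case contributes at most $520\rho F^{\rm opt}$.

**Case 2: the window contains a parcel assigned to a $(C,i)$-batch, $i\ge1$, that misses $j$.** Fix the parcel and $i$. At most $4^im$ types are missed, so Claim 1(ii) bounds the amount by $4^im\cdot256C/\lambda=256\cdot4^i\rho C$. By (3), this case contributes at most $2048\rho F^{\rm opt}$.

**Case 3: when the charge occurs, the open parcels of cost at most $C$ have total cost at least $2C$.** Mark the scale-$C$ round containing the charge. We show that the scales of all marked rounds sum to at most $3F^{\rm opt}$.

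A saturated $(C,0)$-batch receives parcels of total cost more than $C$, and distinct saturated batches receive disjoint sets of parcels. So the rounds that begin or end with a saturated batch have scales summing to at most $2F^{\rm opt}$.

For each other marked round $R$, of scale $C$, fix a charge $e_R$ that marked it. Let $O_R$ be the set of parcels of cost at most $C$ that are open at $e_R$. Neither end of $R$ is saturated, so each parcel of $O_R$ is open only within $R$.

Going through these rounds in increasing order of scale, we choose pairwise disjoint sets $S_R\subseteq O_R$ with total cost in $[C,2C]$. To see that this is possible, suppose a parcel of $O_R$ already belongs to $S_{R'}$. It is open at $e_R$, so $e_R$ lies in $R'$. Thus $R'$ has a smaller scale, and there is at most one such round per scale. The parcels of $O_R$ already used therefore cost at most
$$2C\Big(\frac18+\frac1{64}+\cdots\Big)<C.$$
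The unused parcels cost at least $C$ in total and at most $C$ each, so $S_R$ exists.

By disjointness, the scales of these rounds sum to at most $F^{\rm opt}$. This case therefore contributes at most $65\rho\cdot3F^{\rm opt}=195\rho F^{\rm opt}$.

**Case 4: none of the above.** Let $P_j$ consist of the parcels in which $j$ is heavy, together with those assigned to a $(C',0)$-batch, of any scale $C'$, that misses $j$. Let $q$ and $s$ be as in Claim 1(i). Consider the parcels in the window that are not in $P_j$.

First take those that have cost at most $C$ and are open at the charge. Suppose they contain $y$ samples of type $j$. Type $j$ is not heavy in them and Case 3 does not apply, so
$$G_j(y)<\frac{4C}\lambda\le\frac{G_j(q)}2.$$
By subadditivity, $y<q/2$.

Each of the others has been assigned, before the charge, to a stable batch that does not miss $j$. For a parcel of cost at most $C$, this follows from the definition of $P_j$. For a more expensive parcel, it follows because Cases 1 and 2 do not apply.

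Such a batch $x$ comes after the parcel, so it lies in the window. Claim 1(i) gives $x_j<u_j$, and hence $x_j\ge Z_j$. These parcels therefore contain at most $s$ samples of type $j$ in total.

By Claim 1(i), the parcels of $P_j$ in the window must contain at least $q/2$ samples of type $j$. Each parcel belongs to $P_j$ for at most $2m$ types, namely at most $m$ heavy types and at most $m$ missed types. Claim 1(iii) and Lemma 1(ii) now bound the contribution of this case by
$$24\sum_z\sum_{j:\,z\in P_j}G_j(z_j)\le48(2m)^\gamma F^{\rm opt}\le96\rho F^{\rm opt}.$$

Adding the excused charges and the four cases gives $A\le2W^{\rm opt}+2859\rho F^{\rm opt}$. ∎

## 5. Lower Bounds for the Competitive Ratio

Both bounds use a finite distribution over instances for which $\mathbb E[J^{\rm alg}]\ge c\,\mathbb E[J^{\rm opt}]$ for every deterministic online algorithm. By averaging, no randomized algorithm then has a ratio below $c$. The bounds are trivial if $k=1$ or $\gamma=0$, so we assume $k\ge2$ and $\gamma>0$.

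We begin with a way to construct cost functions. Call $\psi:\mathbb N\to\mathbb R_{\ge0}$ *regular* if $\psi(0)=0$ and, for $n\ge1$, $\psi(n)/n$ is nonincreasing and $\psi(n)/n^\theta$ is nondecreasing. In this section, $\|\cdot\|$ is the $\ell_{1/\theta}$ norm, which is the maximum norm when $\theta=0$.

**Lemma 4.** *(i) If $\psi_1,\dots,\psi_k$ are regular and $c_1,\dots,c_k\ge0$, then the function*
$$x\mapsto\|y\|+\sum_hc_hy_h,\qquad y_h=\psi_h(x_h),$$
*belongs to $\mathcal C(k,\Gamma)$.*

*(ii) If finitely many functions $f_\pi$ belong to $\mathcal C(k,\Gamma)$, then so does*
$$f(x)=\min\Big\{\sum_\pi f_\pi(x^\pi):\ x^\pi\in\mathbb N^k,\ \sum_\pi x^\pi=x\Big\}.$$

*Proof.* (i) Regular functions are nondecreasing and subadditive, which gives Assumption 1. This suffices when $\theta=0$. Otherwise, each $\psi_h^{1/\theta}$ is superadditive. Hence, if $N(x)$ denotes either $\|y\|$ or a single $y_h$, then
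$$N(x+x')\ge\big(N(x)^{1/\theta}+N(x')^{1/\theta}\big)^\theta\ge2^{\theta-1}\big(N(x)+N(x')\big).$$
Here $2^{\theta-1}=\Gamma$, and the inequality is preserved by nonnegative combinations.

(ii) Deleting samples from a decomposition proves monotonicity, and adding two decompositions proves subadditivity. For the curvature, take an optimal decomposition of $x+x'$. Split each part into its samples from $x$ and its samples from $x'$, and apply the inequality for $f_\pi$. ∎

### 5.1. With deadlines

**Theorem 2.** *For every $k\ge1$ and $\Gamma\in[\frac12,1]$, there is an $f\in\mathcal C(k,\Gamma)$ for which every online algorithm, even a randomized one, has competitive ratio at least $\frac15k^{\gamma/(1+\gamma)}$ on instances with deadlines.*

As in lower bounds with hidden deadlines (see Le et al., 2023), we mix a few important requests with many decoys. Here the deadlines are visible. What the algorithm cannot tell is whether more samples of the same type will arrive before a deadline.

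*Proof.* Put $\eta=1/\rho$. Choose an integer $R$ with $R^\gamma\ge k$, and set $X_h=R^{k-h}$ and $X=R^k$. Use the regular functions $\psi_h(n)=\min(n,X_h^\gamma n^\theta)$ and the cost
$$f(x)=\|y\|+\eta\sum_hy_h,\qquad y_h=\psi_h(x_h).$$
Note that $\psi_h(n)=n$ for $n\le X_h$.

The instance is generated by $\mathrm{Run}(1,0,1/k)$. The procedure $\mathrm{Run}(h,a,b)$, whose variables are local, repeats the following steps $R$ times.

1. Set $c=(2a+b)/3$ and $D=(a+2b)/3$. At time $a$, release a *job* consisting of $X_h$ samples of type $h$ with deadline $D$. Its *span* is $[a,c)$.
2. If $h<k$, call $\mathrm{Run}(h+1,a,c)$.
3. Toss an independent coin. With probability $\eta$, the job is *real*, its *tail* is $[c,D]$, and we set $a\leftarrow(D+b)/2$. Otherwise it is a *decoy*, and we set $(a,b)\leftarrow(c,D)$.

All spans, tails and deadlines created by a call lie within its initial interval $[a,b)$. The spans and tails of jobs of one type are pairwise disjoint, and so are all tails. There are $X$ samples of each type. The span of a type-$h$ job contains the releases of exactly $X_h$ jobs of type $k$.

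*The offline cost.* At the release of each type-$k$ job, process one sample from every real job whose span contains that time. This completes all real jobs on time. The number $N$ of samples in such a batch is binomial with mean $k\eta=m$, and their types are distinct. By Jensen's inequality, the expected batch cost is at most $m^\theta+\eta m=2\lambda$. There are $X$ such batches.

At the final value of $a$ in each call, process all the decoys of that call together. The intervals $[a,b)$ are nested, so their deadlines have not passed. This batch costs at most
$$2\psi_h(RX_h)\le2R^{-\gamma}RX_h\le\frac{2RX_h}k.$$
These batches cost at most $2X$ in total. Each of the $kX$ samples waits at most $1/k$. Therefore,
$$\mathbb E[J^{\rm opt}]\le(2\lambda+3)X\le5\lambda X.$$

*The online cost.* Give a sample the price $\eta$ if it is processed during the span of its job, the price $1$ if it is processed during the tail of its job, and the price $0$ otherwise.

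In any batch, the positively priced samples of type $h$ come from one job. They number at most $X_h$, and hence at most $y_h$. At most one type has price $1$. So the cost of the batch is at least the sum of its prices.

The coin of a job is independent of the input before the end of its span. Any sample still waiting at that point therefore has price $1$ with conditional probability $\eta$. Thus every sample has expected price at least $\eta$, and
$$\mathbb E[J^{\rm alg}]\ge\eta kX=mX.$$
The ratio is at least $m/(5\lambda)=\rho/5$. ∎

### 5.2. Without deadlines

**Theorem 3.** *For every $k\ge1$ and $\Gamma\in[\frac12,1]$, there is an $f\in\mathcal C(k,\Gamma)$ for which every online algorithm, even a randomized one, has competitive ratio at least $\frac18k^{\gamma/2}$ on instances without deadlines.*

We use a dilemma from the lower bound of Azar et al. (2020) for set cover with delay: pay a small premium now, or wait for a free opportunity that may not come. Their recursion uses a number of types exponential in its depth. We use only one type per level, by letting different quantities of that type play different roles.

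*Proof.* Put $\eta=k^{-\gamma/2}$. Consider the ternary tree of words over the alphabet $\{0,\eta,1\}$ of length at most $k-1$. Number its nodes in postorder by $\nu(v)\in\{1,\dots,3^k\}$. Choose an even integer $Q$ with $Q^\gamma\ge k^{3^k+1}$.

The *mass* of node $v$ is $X_v=Q^{\nu(v)}$. Let $X$ be the mass of the root, and let $\mu_v$ be the smallest mass in the subtree of $v$. Put $\epsilon=1/(Xk^{3^k+2})$ and define
$$\delta_v=\epsilon^{|v|}k^{-\nu(v)},\qquad\psi_v(n)=\max\big\{\delta_vn,\ \mu_v^\gamma(\delta_vn)^\theta\big\}\quad(n\ge1),$$
with $\psi_v(0)=0$. Each $1/\delta_v$ is an integer, each $\psi_v$ is regular, and $\psi_v(n)=\delta_vn$ whenever $\delta_vn\ge\mu_v$.

For distinct words $v,v'$ of equal length, we claim that
$$\psi_{v'}(n)\ge k\delta_vn\qquad\text{for }0\le n\le X_v/\delta_v.\tag{4}$$
If $\nu(v')<\nu(v)$, this holds because $\delta_{v'}\ge k\delta_v$. Otherwise, the whole subtree of $v'$ follows $v$ in postorder, so $\mu_{v'}\ge QX_v\ge Q\delta_vn$. Since $\delta_{v'}\ge k^{-3^k}\delta_v$, we get $\psi_{v'}(n)\ge Q^\gamma k^{-3^k}\delta_vn\ge k\delta_vn$.

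For a leaf $\pi=\pi_1\cdots\pi_{k-1}$, let $\pi[h]$ be its prefix of length $h-1$, and set
$$f_\pi(x)=\|y\|+\sum_{h<k}\pi_hy_h,\qquad y_h=\psi_{\pi[h]}(x_h).$$
Let $f$ be obtained from these functions as in Lemma 4(ii).

The instance is one job at the root. A job at $v$ begins by releasing $X_v/\delta_v$ samples of type $|v|+1$. It then goes through the following phases, of which a leaf job has only the third.

1. Run $X_v/(2X_{v\eta})$ jobs at the child $v\eta$, one after another.
2. Independently draw $\sigma$, equal to $1$ with probability $\eta$ and to $0$ otherwise. Run $X_v/(2X_{v\sigma})$ jobs at the child $v\sigma$, one after another.
3. Stay idle for time $\delta_v$.

Each phase includes its starting time and excludes its ending time. The three phases have *rates* $\eta$, $\sigma$ and $1$, respectively.

The jobs at each depth have total mass $X$. For a nonleaf job at $v$, the leaf jobs in each of its first two phases have total mass $X_v/2$. These two phases consist of the idle periods of at most $kX$ descendant jobs, so together they last at most $kX\epsilon^{|v|+1}\le\delta_v/k$.

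*The offline cost.* For each nonleaf job, select whichever of its first two phases has the lower rate. At the start of a leaf job at $\pi$, process its samples. Include $2X_\pi/\delta_v$ samples of each ancestor job, at $v$, whose selected phase is in progress. This processes every sample.

Bound the cost of this batch by $f_\pi$. Since $X_\pi\ge\mu_v$, each included ancestor has $y_h=2X_\pi$, and the leaf has $y_k=X_\pi$. The norm terms of all batches therefore sum to at most $2k^\theta X$. A nonleaf job at $v$ contributes $\min(\eta,\sigma)X_v$ to the linear terms, which has expectation $\eta^2X_v$. Its waiting cost is at most $X_v/k$. Hence
$$\mathbb E[J^{\rm opt}]\le2k^\theta X+k\eta^2X+X\le4k^\theta X.$$

*The online cost.* If a sample of a job at $v$ is processed during that job, give it the price $\delta_v$ times the current rate of the job. If it is processed later, give it the price $\delta_v$, which is at most its waiting time.

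The draw $\sigma$ is independent of the input before the second phase. A sample that survives the first phase thus has price $\delta_v$ with conditional probability at least $\eta$. Every sample therefore has expected price at least $\eta\delta_v$, and the expected total price is at least $\eta kX$.

It remains to show that, in any batch, the samples of jobs in progress have total price at most twice the batch cost. By the definition of $f$, it suffices to prove this for one part of a decomposition, with cost $f_\pi$.

Let the jobs in progress be at $v_1,\dots,v_H$, starting from the root. Suppose the part contains $n_h$ samples of the job at $v_h$. Let $h^*$ be the largest index with $\pi[h^*]=v_{h^*}$.

- For $h<h^*$, the current rate of the job at $v_h$ is $\pi_h$. Its samples have total price $\pi_h\delta_{v_h}n_h\le\pi_hy_h$.
- For $h=h^*$, the total price is at most $y_h\le\|y\|$.
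- For $h>h^*$, (4) bounds the total price by $y_h/k$. These terms sum to at most $\|y\|$.

The sum is at most twice the cost of the part, as required. Thus $\mathbb E[J^{\rm alg}]\ge\eta kX/2$, and the ratio is at least $\eta k^{1-\theta}/8=k^{\gamma/2}/8$. ∎

## 6. Conclusions and Future Research Directions

For dynamic batching with deadlines and unrestricted order, we have shown that the worst-case competitive ratio over $\mathcal C(k,\Gamma)$ is $\Theta(k^{\gamma/(1+\gamma)})$. Randomization improves it by at most a constant factor. Over all costs satisfying Assumption 1, the ratio is $\Theta(\sqrt k)$ even without deadlines. In either model, a worst-case ratio independent of the number of types is possible only when $\Gamma=1$, that is, when batching saves nothing.

Several questions remain. Without deadlines and for $\frac12<\Gamma<1$, our bounds place the exponent between $\gamma/2$ and $\gamma/(1+\gamma)$ but do not determine it. Our lower bounds concern subadditive costs, and costs with diminishing marginal increments may admit much smaller ratios. It would also be useful to find stable batches efficiently for the costs that arise in applications, and to replace hard deadlines by finite lateness penalties.
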